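\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assume}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cU}{\mathcal U}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cS}{\mathcal S}
\newcommand{\tN}{\widetilde N}
\newcommand{\ud}{\underline\delta}
\newcommand{\od}{\overline\delta}
\newcommand{\oc}{\overline c}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{\large\bf A Short Proof of the Feedback Representation for
Cone-Constrained Zero-Sum Linear-Quadratic Games with Jumps and
Random Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
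We give a short proof of the main theorem of Tang, Li and Xiong on
zero-sum stochastic linear-quadratic (SLQ) games with a scalar
jump-diffusion state, finite jump intensity, bounded random
coefficients and controls in closed convex cones. Under their sign and
size conditions on the weights, a nonnegative solution of the Riccati
system that obeys their upper bound yields the open-loop saddle point
in feedback form, together with the value. In our proof one player at a
time uses the feedback against the open-loop control of the other. The
resulting bounds on the value coincide, and uniqueness of best replies
identifies the controls. No adjoint equation, local time computation or
BMO estimate is needed. For their explicit choice of constants, we also
prove solvability of the Riccati system with a single passage to the
limit, and replace their three structural conditions by one weaker
coefficient bound.

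\medskip
\noindent\textbf{Keywords.} Zero-sum differential game; cone
constraint; Poisson jumps; stochastic Riccati equation; feedback
representation.

\section{Introduction}

Fix $T>0$. On a complete probability space
$(\Omega,\mathcal F,\mathbb P)$, let $W$ be a real Brownian motion and
$N$ an independent Poisson random measure with intensity $\nu(dz)dt$,
where $\nu$ is a finite measure on a Borel subset $U_0$ of a Euclidean
space. We work with the augmented natural filtration of $(W,N)$ and
denote the compensated measure by $\tN$.

Two players choose the components $u_1\in\RR^{m_1}$ and
$u_2\in\RR^{m_2}$ of a control $u$, which drives the real-valued state
$X=X_x^{u_1,u_2}$:
\begin{equation}\label{state}
\left\{
\begin{aligned}
dX(t)&=(AX+B^\top u)\,dt+(CX+D^\top u)\,dW(t)
 +\int_{U_0}\big(E(z)X(t-)+F(z)^\top u\big)\tN(dt,dz),\\
X(0)&=x.
\end{aligned}\right.
\end{equation}
Player 1 pays Player 2 the amount
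\begin{equation}\label{cost}
J(x;u_1,u_2):=\EE\Big[\int_0^T\big(QX^2+u^\top Ru\big)dt+GX(T)^2\Big].
\end{equation}
All coefficients are random, and $B_i,D_i,F_i,R_{ij}$ denote the blocks
of $B,D,F,R$. Given nonempty closed convex cones
$\Pi_i\subseteq\RR^{m_i}$, let $\cU_i$ be the set of square-integrable
predictable $\Pi_i$-valued processes.

\medskip
\noindent\textbf{Problem (C-ZLQJ).} Given $x\in\RR$, find an
\emph{open-loop saddle point}, that is,
$u^*=(u_1^*,u_2^*)\in\cU_1\times\cU_2$ with
\[
J(x;u_1^*,u_2)\le J(x;u_1^*,u_2^*)\le J(x;u_1,u_2^*)
\quad\text{for all }u_1\in\cU_1,\ u_2\in\cU_2 .
\]

Open-loop saddle points of unconstrained SLQ games were studied by Mou
and Yong \cite{MY} and by Sun and Yong \cite{SY}. For deterministic
coefficients, Sun \cite{Sun} represented them in closed-loop form under
a uniform convexity--concavity (UCC) condition. With random
coefficients the Riccati equation becomes a backward stochastic
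differential equation (BSDE). For indefinite problems with one
unconstrained player, see Sun, Xiong and Yong \cite{SXY} and, in the
presence of jumps, Ding, Wen, Xiong and Zhang \cite{DWXZ}.

A cone constraint splits the Riccati equation into two, one for each
sign of the state; see Hu and Zhou \cite{HZ}. Jumps couple the two
equations, and Hu, Shi and Xu \cite{HSX} solved the coupled system for
one player. For games, Yu \cite{Yu} and Zhang and Xu \cite{ZX}
constructed optimal control--strategy pairs, the latter with random
coefficients and regime switching.

Problem (C-ZLQJ) is due to Tang, Li and Xiong \cite{TLX}. Their main
result \cite[Theorem 4.1]{TLX} expresses $u^*$ as a feedback, given a
suitably bounded solution of a system of indefinite extended stochastic
Riccati equations with jumps (IESREJs). The only proof we know of is
theirs. It constructs the closed-loop state from one jump to the next
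and then checks that the resulting control is an open-loop saddle
point. The check is delicate, because once a player deviates, the frozen
control of the opponent is no longer the feedback of the current state.
It is carried out with a forward--backward characterization of saddle
points, an adjoint process that is only Lipschitz in the state, a proof
that a local time vanishes, and a BMO estimate.

This paper makes two contributions. First, we prove that theorem
without any such check (Theorem \ref{main}). The saddle point $u^*$
exists by convexity, so it only has to be identified. Let
$\widehat u_1$ be the control produced by the feedback of Player 1
against $u_2^*$, and define $\widehat u_2$ symmetrically. If $V_0$ is
the value predicted by the IESREJs, It\^o's formula and the saddle
inequalities give
\begin{equation}\label{chain}
V_0\le J(x;u_1^*,\widehat u_2)\le J(x;u_1^*,u_2^*)
\le J(x;\widehat u_1,u_2^*)\le V_0 .
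\end{equation}
Best replies are unique, so $\widehat u_i=u_i^*$.

Second, we shorten the proof that the IESREJs are solvable for the
explicit constants of \cite[Theorem 5.1]{TLX}. That proof takes two
successive monotone limits in the equation and assumes $F_2=0$,
$R_{12}=0$ and $D_1D_2^\top=0$. We take one limit along a diagonal
sequence. In place of the three conditions we need only the bound
\eqref{b2}, which is automatic when $F_2=0$ (Theorem \ref{exist}).

The ideas we use have the following sources. The chain \eqref{chain} is
a form of the classical interchange argument relating open-loop and
closed-loop saddle points of deterministic games; see Ba\c sar
\cite{Basar} and Ba\c sar and Bernhard \cite{BB}. Feedback is played
against an arbitrary control in \cite{Yu,ZX}, and admissibility is
obtained by localization and coercivity in \cite{HZ,TLX}. Section
\ref{sec:open} is the projection method of Lions and Stampacchia
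\cite{LS}, which \cite{TLX} also uses. In Section \ref{sec:exist}, the
truncation and the barriers are those of \cite{TLX}, the comparison
argument is adapted from \cite{HSX}, and the exponential estimate is
Kobylanski's \cite{Kob}. All of these steps are proved below.

Section \ref{sec:pre} fixes notation and lists the standard facts that
we quote. Section \ref{sec:open} gives the open-loop saddle point,
Section \ref{sec:main} its feedback form, and Section \ref{sec:exist}
the solution of the IESREJs.

\section{Preliminaries}\label{sec:pre}

Write $x^\pm=\max\{\pm x,0\}$. For a stopping time $\tau\le T$, put
$\|u\|_\tau^2=\EE\int_0^\tau|u|^2dt$ and $\|u\|=\|u\|_T$. Let $L^2$ be
the space of predictable processes with $\|u\|<\infty$, and $L^2_\nu$
the space of predictable fields with
$\|\Gamma\|_\nu^2:=\EE\int_0^T\!\int_{U_0}|\Gamma|^2d\nu\,dt<\infty$.
Let $\cS^2$ be the space of c\`adl\`ag adapted processes with
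$\EE\sup_t|X(t)|^2<\infty$. Relations between predictable processes or
fields hold $d\mathbb P\otimes dt$-a.e.\ or
$d\mathbb P\otimes dt\otimes d\nu$-a.e. The letter $c$ denotes a
deterministic constant that may change from line to line.

\begin{assume}\label{A1}
The coefficients $A,B,C,D,E,F,Q,R$ are predictable and bounded, $R$ is
symmetric, and $G$ is $\mathcal F_T$-measurable and bounded.
\end{assume}

For $u\in L^2$, equation \eqref{state} then has a unique solution. It
is linear in $(x,u)$ and satisfies the standard estimate
\begin{equation}\label{est}
\EE\sup_{t\le\tau}|X(t)|^2\le c\,(x^2+\|u\|_\tau^2).
\end{equation}
In particular, $J(x;\cdot)$ is a continuous quadratic function on all of
$L^2$. We quote three further facts.

\begin{itemize}
\item[(F1)] It\^o's formula holds for a real semimartingale and a
function whose derivative is absolutely continuous
\cite[Theorem IV.71]{Protter}. We apply it to $(x^+)^2$ and $(x^-)^2$,
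with second derivatives $2\cdot\one_{\{x>0\}}$ and
$2\cdot\one_{\{x\le0\}}$.
\item[(F2)] If $Z^0,Z^1,Z^2$ are semimartingales and
$a_1,a_2:\RR\to\RR$ are Lipschitz, then
$dX=a_1(X(t-))dZ^1+a_2(X(t-))dZ^2+dZ^0$, $X(0)=x$, has a unique
c\`adl\`ag adapted solution \cite[Theorem V.7]{Protter}.
\item[(F3)] A system of BSDEs driven by $(W,\tN)$ has a unique solution
in $\cS^2\times L^2\times L^2_\nu$ if its terminal value is bounded and
its generator is predictable, uniformly Lipschitz and bounded at the
origin \cite[Lemma 2.4]{TL}. This is used only in Section
\ref{sec:exist}.
\end{itemize}

\section{Open-loop solvability}\label{sec:open}

The following classical lemma serves both for $J$ and for the
Hamiltonian.

\begin{lemma}\label{saddle}
Let $\mathcal C_1,\mathcal C_2$ be nonempty closed convex cones in
Hilbert spaces $\mathbb H_1,\mathbb H_2$. Let
$g:\mathbb H_1\times\mathbb H_2\to\RR$ have an $L$-Lipschitz gradient.
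Suppose that, for some $\eta>0$, $g-\eta|v_1|^2$ is convex in $v_1$ and
$g+\eta|v_2|^2$ is concave in $v_2$. Then $g$ has exactly one saddle
point $\theta$ on $\mathcal C=\mathcal C_1\times\mathcal C_2$, and
$2\eta|\theta|\le|\nabla g(0)|$. Moreover, $\theta$ is the limit of the
iterates, started at $0$, of
\[
v\longmapsto\operatorname{Proj}_{\mathcal C}
\big(v-2\eta L^{-2}\mathfrak F(v)\big),
\qquad \mathfrak F:=(\nabla_{v_1}g,-\nabla_{v_2}g).
\]
\end{lemma}

\begin{proof}
Convexity and concavity give
$g(w_1,v_2)-g(v_1,w_2)\ge\langle\mathfrak F(v),w-v\rangle+\eta|w-v|^2$.
Exchanging $v$ and $w$ and adding, we get
$\langle\mathfrak F(v)-\mathfrak F(w),v-w\rangle\ge2\eta|v-w|^2$. The
displayed map is therefore a contraction with ratio
$(1-4\eta^2/L^2)^{1/2}$. A point $\theta\in\mathcal C$ is fixed if and
only if $\langle\mathfrak F(\theta),v-\theta\rangle\ge0$ for all
$v\in\mathcal C$, that is, if and only if it is a saddle point. Taking
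$v=0$ gives
$2\eta|\theta|^2\le\langle\mathfrak F(\theta)-\mathfrak F(0),\theta\rangle
\le|\mathfrak F(0)|\,|\theta|$.
\end{proof}

\begin{theorem}\label{open}
Let Assumption \ref{A1} hold, and suppose that for some $\eta>0$,
\begin{equation}\tag{UCC}
J(0;v_1,0)\ge\eta\|v_1\|^2,\qquad J(0;0,v_2)\le-\eta\|v_2\|^2,
\qquad (v_1,v_2)\in L^2 .
\end{equation}
Then for each $x$ there is a unique open-loop saddle point $u^*$.
Furthermore, $u_1^*$ is the only minimizer of $J(x;\cdot,u_2^*)$ on
$\cU_1$, and $u_2^*$ is the only maximizer of $J(x;u_1^*,\cdot)$ on
$\cU_2$.
\end{theorem}

\begin{proof}
The quadratic part of $J(x;\cdot)$ is $J(0;\cdot)$, so Lemma
\ref{saddle} applies with $\mathcal C_i=\cU_i$. The last assertion
follows from strict convexity in $u_1$ and strict concavity in $u_2$.
\end{proof}

\section{Stochastic Riccati equations and the feedback representation}
\label{sec:main}

For $p\in\RR^2$, put
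\[
\varphi_p(x):=p_1(x^+)^2+p_2(x^-)^2,
\]
with $\varphi_p''$ understood as in (F1). For a state $x$ and a control
value $u$, abbreviate the coefficients of \eqref{state} by
\[
\mu=Ax+B^\top u,\qquad \sigma=Cx+D^\top u,\qquad
\beta(z)=E(z)x+F(z)^\top u .
\]
For $y=(p,\lambda,\gamma)\in\cY:=\RR^2\times\RR^2\times
L^2(U_0,\nu;\RR^2)$, set $q(z)=p+\gamma(z)$ and define
\begin{equation}\label{ham}
\begin{aligned}
h(t,x,u;y):={}&Qx^2+u^\top Ru+\varphi_p'(x)\mu
 +\tfrac12\varphi_p''(x)\sigma^2+\varphi_\lambda'(x)\sigma\\
&+\int_{U_0}\Big[\varphi_{q(z)}(x+\beta(z))-\varphi_{q(z)}(x)
 -\varphi_p'(x)\beta(z)\Big]\nu(dz).
\end{aligned}
\end{equation}
With $e_1=1$ and $e_2=-1$, let $f=(f_1,f_2)$ be given by
\[
f_k(t,y):=\sup_{v_2\in\Pi_2}\,\inf_{v_1\in\Pi_1}h(t,e_k,v;y).
\]
The IESREJs are the following system for $\RR^2$-valued
$(P,\Lambda,\Gamma)\in\cS^2\times L^2\times L^2_\nu$, in which
$Y(t):=(P(t-),\Lambda(t),\Gamma(t,\cdot))$:
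\begin{equation}\label{ric}
\left\{
\begin{aligned}
dP(t)&=-f(t,Y(t))\,dt+\Lambda(t)\,dW(t)
 +\int_{U_0}\Gamma(t,z)\tN(dt,dz),\\
P(T)&=(G,G).
\end{aligned}\right.
\end{equation}
Expanding \eqref{ham} gives
$h(t,e_k,v;y)=(2A+C^2)p_k+2C\lambda_k+Q+H_k$, where $H_k$ is the
Hamiltonian of \cite{TLX}. Hence \eqref{ric} is \cite[(4.1)]{TLX}, and
$h(t,e_k,\cdot\,;y)$ has the same saddle points as $H_k$.

\begin{remark}\label{post}
Let $\cY_K$ be the closed set of $y\in\cY$ with $p\in[0,K]^2$ and
$q(z)\in[0,K]^2$ for $\nu$-a.e.\ $z$. Suppose that $P$ has the form
\eqref{ric}, with any drift, and stays in $[0,K]^2$. Then $Y\in\cY_K$
a.e. Indeed, $P(t-)+\Gamma(t,z)=P(t)$ at each atom $(t,z)$ of $N$. The
predictable set $\{P(t-)+\Gamma(t,z)\notin[0,K]^2\}$ is thus null for
$N$, and hence for its compensator.
\end{remark}

Put
\[
S_i:=D_iD_i^\top+\int_{U_0}F_iF_i^\top d\nu,\qquad
\mathcal N_\tau(X)^2:=\EE\Big[\int_0^\tau QX^2dt+KX(\tau)^2\Big].
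\]

\begin{assume}\label{A2}
The constants $\oc,\ud,\od>0$ and $K\ge1$ satisfy the following.
\begin{itemize}
\item[(a)] The quantities $|2A+C^2|$, $\int_{U_0}E^2d\nu$,
$|B_i+CD_i|^2$ and $|Q|$ are at most $\oc$, and $S_i\preceq\oc I$, for
$i=1,2$.
\item[(b)] $R_{11}\succeq\ud I$, \ $R_{22}\preceq-(\od+K\oc)I$, \
$Q\ge0$, \ and $\ud\le G\le\oc\le K$.
\item[(c)] $\mathcal N_\tau(X_0^{0,v_2})^2\le K\oc\,\|v_2\|_\tau^2$ for
all $v_2\in L^2$ and all stopping times $\tau\le T$.
\end{itemize}
\end{assume}

These hypotheses are all in force in \cite[Theorem 4.1]{TLX}. Parts (a)
and (c) are the standing properties \cite[(4.3)--(4.4)]{TLX} of $\oc$.
By \eqref{est}, they hold for every sufficiently large $\oc$,
independently of $K\ge1$; see also Remark \ref{needc}. Part (b) is
\cite[Assumption 4.1]{TLX} without the requirement $S_i\succeq\ud I$,
which we do not need. Parts (b) and (c) give (UCC) with
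$\eta:=\ud\wedge\od$.

\begin{proposition}\label{sel}
Let Assumptions \ref{A1} and \ref{A2}(a),(b) hold, and let $y\in\cY_K$.
Then $h(t,\pm1,\cdot\,;y)$ has a unique saddle point $\theta^\pm(t,y)$
on $\Pi_1\times\Pi_2$, and
\begin{equation}\label{theta}
|\theta^\pm(t,y)|\le c\,(1+|\lambda|).
\end{equation}
For every $x\in\RR$, the point $\theta^+x^++\theta^-x^-$ is a saddle
point of $h(t,x,\cdot\,;y)$, with value $\varphi_{f(t,y)}(x)$. If $Y$
is a predictable $\cY_K$-valued process, then $\theta^\pm(t,Y(t))$ is
predictable.
\end{proposition}

\begin{proof}
Up to an affine function of $u$, the function $h$ equals
\[
u^\top Ru+\tfrac12\varphi_p''(x)(D^\top u)^2
+\int_{U_0}\varphi_{q(z)}\big(x+E(z)x+F(z)^\top u\big)\nu(dz).
\]
For $q\in[0,K]^2$, both $\varphi_q(r)$ and $Kr^2-\varphi_q(r)$ are
convex in $r$, and $\varphi_q'$ is $2K$-Lipschitz. Hence
$h-u_1^\top R_{11}u_1$ is convex in $u_1$ and
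$h-u_2^\top(R_{22}+KS_2)u_2$ is concave in $u_2$. Also, $\nabla_uh$ is
Lipschitz in $u$ with a deterministic constant. Since
$R_{22}+KS_2\preceq-\od I$, Lemma \ref{saddle} applies with
$\eta=\ud\wedge\od$. It gives \eqref{theta}, because
\begin{equation}\label{origin}
|h(t,e_k,0;y)|+|\nabla_uh(t,e_k,0;y)|\le c\,(1+|\lambda_k|).
\end{equation}
It gives predictability as well, because each iterate is predictable.

For $x\ne0$, the remaining claim follows from
$h(t,x,|x|v;y)=x^2h(t,\operatorname{sgn}x,v;y)$ and $|x|\Pi_i=\Pi_i$.
For $x=0$, both $h$ and $\nabla_uh$ vanish at $u=0$, so $0$ is a saddle
point with value $0$.
\end{proof}

\begin{theorem}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold. Let $(P,\Lambda,\Gamma)$
solve \eqref{ric}, with $0\le P_k(t)\le K$ for all $t$ and $k=1,2$,
almost surely. Put $\Theta^\pm(t):=\theta^\pm(t,Y(t))$. Then, for every
$x\in\RR$, Problem (C-ZLQJ) has a unique open-loop saddle point $u^*$.
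With $X^*=X_x^{u_1^*,u_2^*}$, it satisfies
\begin{align}
u^*(t)&=\Theta^+(t)\big(X^*(t-)\big)^+
 +\Theta^-(t)\big(X^*(t-)\big)^-,\label{fb}\\
J(x;u_1^*,u_2^*)&=P_1(0)(x^+)^2+P_2(0)(x^-)^2.\label{val}
\end{align}
\end{theorem}

We set $\Theta^\pm=0$ on the exceptional null set. The right-hand side
of \eqref{val} is a constant, since $\mathcal F_0$ is trivial; call it
$V_0$. The proof rests on one lemma, in which only Player $i$ uses the
feedback
\begin{equation}\label{half}
u_i(t)=\Theta_i^+(t)\big(X(t-)\big)^++\Theta_i^-(t)\big(X(t-)\big)^-,
\qquad X=X_x^{u_1,u_2}.
\end{equation}

\begin{lemma}\label{reply}
Under the hypotheses of Theorem \ref{main}:
\begin{itemize}
\item[(i)] for each $u_2\in\cU_2$ there is $u_1\in\cU_1$ satisfying
\eqref{half} with $i=1$ and $J(x;u_1,u_2)\le V_0$;
\item[(ii)] for each $u_1\in\cU_1$ there is $u_2\in\cU_2$ satisfying
\eqref{half} with $i=2$ and $J(x;u_1,u_2)\ge V_0$.
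\end{itemize}
\end{lemma}

\begin{proof}
Substituting \eqref{half} and $X=X^+-X^-$ into \eqref{state} gives
\[
dX=(X(t-))^+dZ^1+(X(t-))^-dZ^2+dZ^0 .
\]
Here $Z^0$ collects the terms containing the given control of the
opponent, and $dZ^1$, $dZ^2$ are, with upper and lower signs
respectively,
\[
(\pm A+B_i^\top\Theta_i^\pm)dt+(\pm C+D_i^\top\Theta_i^\pm)dW
+\int_{U_0}(\pm E+F_i^\top\Theta_i^\pm)\tN(dt,dz).
\]
These are semimartingales, since $\Theta^\pm\in L^2$ by \eqref{theta}.
So (F2) provides a solution $X$. The process $u_i$ defined by
\eqref{half} is predictable and $\Pi_i$-valued. As the paths of $X$ are
bounded, $\int_0^T|u|^2dt<\infty$ a.s.

By (F1) and the product rule,
\begin{equation}\label{ito}
\begin{aligned}
&\varphi_{P(t)}(X(t))+\int_0^t(QX^2+u^\top Ru)\,ds\\
&\qquad=V_0+\int_0^t\big[h(s,X,u;Y)-\varphi_{f(s,Y)}(X)\big]ds
+\int_0^t\xi\,dW+\int_0^t\!\!\int_{U_0}\zeta\,\tN(ds,dz),
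\end{aligned}
\end{equation}
where $\xi=\varphi_\Lambda(X)+\varphi_P'(X)\sigma$ and
$\zeta=\varphi_{P+\Gamma}(X+\beta)-\varphi_P(X)$, with $X$ and $P$ taken
at $s-$ in the integrands. By Proposition \ref{sel}, $u_i$ is the $i$th
component of a saddle point of $h(s,X,\cdot\,;Y)$ with value
$\varphi_{f(s,Y)}(X)$. The bracket in \eqref{ito} is therefore
nonpositive in case (i) and nonnegative in case (ii).

Let $\tau_n$ be the first time at which the finite continuous process
$\int_0^t(|u|^2+\xi^2+\int_{U_0}|\zeta|d\nu)ds$ reaches $n$, capped at
$T$. Almost surely, $\tau_n=T$ for all large $n$. Taking expectations in
\eqref{ito} at $\tau_n$, we find that
\[
J_n:=\EE\Big[\int_0^{\tau_n}(QX^2+u^\top Ru)\,dt
+\varphi_{P(\tau_n)}(X(\tau_n))\Big]
\]
is at most $V_0$ in case (i) and at least $V_0$ in case (ii).

These inequalities also give admissibility. Put
$a_n=\|u_i\|_{\tau_n}<\infty$, and allow $c$ to depend on $x$ and on the
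opponent's control, but not on $n$. In case (i), since $Q\ge0$ and
$P_k\ge0$,
\[
V_0\ge J_n\ge\ud\,a_n^2-c\,a_n-c .
\]
In case (ii), write $X=X_x^{u_1,0}+X_0^{0,u_2}$ on $[0,\tau_n]$. The
triangle inequality for the seminorm $\mathcal N_{\tau_n}$, with
\eqref{est} and Assumption \ref{A2}(c), gives
$\mathcal N_{\tau_n}(X)\le c+\sqrt{K\oc}\,a_n$. Since $P_k\le K$,
\[
V_0\le J_n\le\mathcal N_{\tau_n}(X)^2+c+c\,a_n-(\od+K\oc)a_n^2
\le c+c\,a_n-\od\,a_n^2 .
\]
In both cases $(a_n)$ is bounded. Hence $u_i\in\cU_i$ and $X\in\cS^2$.
As $\varphi_{P(T)}(X(T))=GX(T)^2$, dominated convergence gives
$J_n\to J(x;u_1,u_2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Theorem \ref{open} gives the unique saddle point $u^*$. Apply Lemma
\ref{reply}(i) to $u_2^*$ and Lemma \ref{reply}(ii) to $u_1^*$, and call
the resulting controls $\widehat u_1$ and $\widehat u_2$. Then
\eqref{chain} holds, so all its terms are equal. This proves
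\eqref{val}. It also shows that $\widehat u_1$ minimizes
$J(x;\cdot,u_2^*)$ and that $\widehat u_2$ maximizes
$J(x;u_1^*,\cdot)$. By Theorem \ref{open}, $\widehat u_1=u_1^*$ and
$\widehat u_2=u_2^*$. The state in \eqref{half} is thus $X^*$ for both
$i=1$ and $i=2$, which is \eqref{fb}.
\end{proof}

\begin{remark}\label{needc}
Both here and in \cite{TLX}, the constant $\oc$ must be taken large
enough for (c), and not only for (a). For example, let $\Pi_i=\RR$,
$A=D_i=\frac12$, $B_i=G=1$, $R_{11}=\frac14$ and $R_{22}=-2$, with all
other coefficients zero. Then (a), (b) and $S_i\succeq\ud I$ hold with
$\oc=K=\od=1$ and $\ud=\frac14$. System \eqref{ric} is solved by
$P_1=P_2=r$, where $-r'=r-28r^2/(8+7r)$ and $r(T)=1$, and $r$ stays in
$[\frac8{21},1]$. However, $v_2(t)=e^{(T-t)/2}$ gives
$J(0;0,v_2)\ge(e^T-1)(e^T-3)$. If $e^T>3$, Player 2 can therefore make
$J$ arbitrarily large against any $u_1$, and there is no open-loop saddle
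point.
\end{remark}

\section{Solvability of the Riccati system}\label{sec:exist}

As in \cite[Section 5]{TLX}, we now take
\begin{equation}\label{const}
K=(\oc+1)e^{2\oc T},\qquad \od=K^2\big(e^{2\oc T}-1\big).
\end{equation}
Put $b_i:=B_i+CD_i+\int_{U_0}EF_i\,d\nu$. Our only further requirement
is
\begin{equation}\label{b2}
|b_2|^2\le2\oc .
\end{equation}
When $F_2=0$, this follows from Assumption \ref{A2}(a). The next theorem
therefore contains \cite[Theorem 5.1]{TLX}.

\begin{theorem}\label{exist}
Let Assumptions \ref{A1} and \ref{A2}(a),(b) hold with the constants
\eqref{const}, and suppose \eqref{b2}. Then there are $\varepsilon>0$
and a solution of \eqref{ric} such that, almost surely,
$\varepsilon\le P_k(t)\le K$ for all $t\in[0,T]$ and $k=1,2$.
\end{theorem}

For integers $n,j\ge1$, define
\[
f_k^{n,j}(t,y):=\max_{v_2\in\Pi_2,\,|v_2|\le j}\ \
\min_{v_1\in\Pi_1,\,|v_1|\le n}h(t,e_k,v;y).
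\]
For bounded $v$, the function $h(t,e_k,v;\cdot)$ is affine with bounded
coefficients. Hence $f^{n,j}$ is Lipschitz on $\cY$, and by (F3) the
system \eqref{ric} with generator $f^{n,j}$ has a solution
$(P^{n,j},\Lambda^{n,j},\Gamma^{n,j})$. Inequalities between vectors are
understood componentwise.

\begin{lemma}\label{comp}
Fix $n,j$. Let $(P,\Lambda,\Gamma)$ and $(P',\Lambda',\Gamma')$ in
$\cS^2\times L^2\times L^2_\nu$ satisfy the first line of \eqref{ric},
with $f(t,Y(t))$ replaced by processes $g$ and $g'$ in $L^2$,
respectively. If $g\le f^{n,j}(\cdot,Y)$, $g'\ge f^{n,j}(\cdot,Y')$ and
$P(T)\le P'(T)$, then $P(t)\le P'(t)$ for all $t$, almost surely.
\end{lemma}

\begin{proof}
Let $(p,\lambda,\gamma)=(P-P',\Lambda-\Lambda',\Gamma-\Gamma')$ and
$q=p+\gamma$. In $h(t,e_k,v;Y)-h(t,e_k,v;Y')$, the variable $\gamma$
occurs only in $\int_{U_0}[\varphi_q(e_k+\beta)-q_k]d\nu$, and
$\varphi_q(e_k+\beta)\le c(q_1^++q_2^+)$ for $|v_1|\le n$, $|v_2|\le j$.
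A difference of two max--min values is at most the largest pointwise
difference. Therefore
\[
\rho_k:=g_k-g_k'+\int_{U_0}\gamma_k\,d\nu
\le c\Big(|p_k|+|\lambda_k|+\int_{U_0}(q_1^++q_2^+)\,d\nu\Big).
\]
Applying (F1) to $(p_k^+)^2$ gives
\[
\EE\big(p_k^+(t)\big)^2+\EE\int_t^T\!\Big[\one_{\{p_k>0\}}\lambda_k^2
+\int_{U_0}(q_k^+)^2d\nu\Big]ds
=\EE\int_t^T\!\big[2p_k^+\rho_k+\nu(U_0)(p_k^+)^2\big]ds .
\]
Sum over $k$, and use Young's inequality to absorb the terms in
$\lambda$ and $q$ into the left-hand side. This leaves
$\EE|p^+(t)|^2\le c\int_t^T\EE|p^+(s)|^2ds$. Gronwall's inequality and
right-continuity give $p^+=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exist}]
\emph{Step 1: uniform bounds.} Since $0\in\Pi_i$,
\begin{equation}\label{sand}
\inf_{v_1\in\RR^{m_1}}h(t,e_k,(v_1,0);y)\le f_k^{n,j}(t,y)
\le\sup_{v_2\in\RR^{m_2}}h(t,e_k,(0,v_2);y).
\end{equation}
Let $y_r=((r,r),0,0)$ with $0\le r\le K$. If only the component $v_i$ of
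$v$ is nonzero, then
\[
h(t,e_k,v;y_r)=Q+r\Big(2A+C^2+\int_{U_0}E^2d\nu\Big)
+2re_kb_i^\top v_i+v_i^\top(R_{ii}+rS_i)v_i .
\]
Put $a=1+K^2/\od$ and $c_0=\oc+K\|b_1\|_\infty^2/\ud$. Completing the
squares in \eqref{sand} and using \eqref{b2}, we obtain
\[
-c_0r\le f_k^{n,j}(t,y_r)\le\oc+2\oc r+K^2|b_2|^2/\od\le2\oc(r+a).
\]
The functions
\[
\underline r(t)=\ud e^{-c_0(T-t)},\qquad
\overline r(t)=(\oc+a)e^{2\oc(T-t)}-a
\]
satisfy $-\underline r'=-c_0\underline r$,
$-\overline r'=2\oc(\overline r+a)$ and
$\underline r(T)\le G\le\overline r(T)$. Both take values in $[0,K]$,
because $\overline r(0)=K$ by \eqref{const}. Lemma \ref{comp} gives
\[
\varepsilon:=\underline r(0)\le\underline r\le P_k^{n,j}
\le\overline r\le K .
\]
By Remark \ref{post}, all the truncated solutions take values in
$\cY_K$. On this set $h$ is strongly convex in $v_1$ and strongly
concave in $v_2$, so \eqref{sand} and \eqref{origin} yield
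\begin{equation}\label{growth}
|f_k^{n,j}(t,y)|\le c\,(1+\lambda_k^2),\qquad y\in\cY_K,
\end{equation}
with $c$ independent of $n,j$. A saddle point remains one on any smaller
product set that contains it. Hence, by \eqref{theta},
\begin{equation}\label{inactive}
f^{n,j}(t,y)=f(t,y)\qquad\text{if }y\in\cY_K
\text{ and }n\wedge j\ge c\,(1+|\lambda|).
\end{equation}

\emph{Step 2: a diagonal sequence.} The generator $f^{n,j}$ decreases in
$n$ and increases in $j$. By Lemma \ref{comp}, so does $P^{n,j}$. The
bounded limits $P^{\infty,j}=\lim_nP^{n,j}$ and $P=\lim_jP^{\infty,j}$
therefore exist. Choose $n_j\ge j$ with
$\|P^{n_j,j}-P^{\infty,j}\|\le2^{-j}$. Denote the solution with indices
$(n_j,j)$ by $(P^j,\Lambda^j,\Gamma^j)$, and put
$g^j=f^{n_j,j}(\cdot,Y^j)$. Then $P^j\to P$ a.e. This convergence need
not be monotone, and the next step does not require it to be.

\emph{Step 3: convergence of the martingale parts.} Fix a component $k$
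and omit it from the notation. By \eqref{growth}, there is $c_1$ such
that, for all $j,l$,
\[
|g^j-g^l|\le c_1\big(1+|\Lambda^l|^2+|\Lambda^j-\Lambda^l|^2\big).
\]
Let $\Phi(r)=\cosh(\kappa r)-1$, where $\kappa>0$ and
$\kappa^2/2\ge1+3c_1\kappa$. Then $\Phi\ge0$, $\Phi(0)=0$ and
$\frac12\Phi''\ge1+3c_1|\Phi'|$. In particular,
$\Phi(r+s)-\Phi(r)-\Phi'(r)s\ge s^2$. The weights
$w^{j,l}=|\Phi'(P^j-P^l)|$ are uniformly bounded, and It\^o's formula for
$\Phi(P^j-P^l)$ on $[0,T]$ gives
\begin{equation}\label{kob}
\EE\int_0^T(1+2c_1w^{j,l})|\Lambda^j-\Lambda^l|^2dt
+\|\Gamma^j-\Gamma^l\|_\nu^2
\le c_1\EE\int_0^Tw^{j,l}(1+|\Lambda^l|^2)\,dt .
\end{equation}
Taking $l=1$ shows that $(\Lambda^j,\Gamma^j)$ is bounded in
$L^2\times L^2_\nu$. Let $(\Lambda,\Gamma)$ be its weak limit along a
subsequence.

For fixed $l$, we have $w^{j,l}\to w^l:=|\Phi'(P-P^l)|$ boundedly and
a.e. Along the subsequence,
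$(1+2c_1w^{j,l})^{1/2}(\Lambda^j-\Lambda^l)$ thus converges weakly to
$(1+2c_1w^l)^{1/2}(\Lambda-\Lambda^l)$. By weak lower semicontinuity of
the norms, \eqref{kob} holds with $(w^l,\Lambda,\Gamma)$ in place of
$(w^{j,l},\Lambda^j,\Gamma^j)$. Insert
$|\Lambda^l|^2\le2|\Lambda|^2+2|\Lambda-\Lambda^l|^2$ on the right and
cancel the common term. By dominated convergence,
\[
\|\Lambda-\Lambda^l\|^2+\|\Gamma-\Gamma^l\|_\nu^2
\le c_1\EE\int_0^Tw^l(1+2|\Lambda|^2)\,dt\longrightarrow0
\qquad(l\to\infty).
\]

\emph{Step 4: the limit equation.} Pass to a subsequence along which
$Y^j\to Y:=(P,\Lambda,\Gamma)$ in $\cY$ a.e.\ and
$\sup_j|\Lambda^j|\in L^2$. Then $Y\in\cY_K$ a.e. At almost every
$(\omega,t)$, \eqref{inactive} provides an integer $M$ such that, for
all large $j$,
\[
g^j=f^{M,M}(t,Y^j)\longrightarrow f^{M,M}(t,Y)=f(t,Y).
\]
By \eqref{growth} and dominated convergence, $g^j\to f(\cdot,Y)$ in
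$L^1(d\mathbb P\otimes dt)$. The stochastic integrals converge in
$\cS^2$ by Step 3. The integral form of the equations now shows that
$P^j$ converges uniformly on $[0,T]$ in probability. The limit is
c\`adl\`ag and adapted, and it stays in $[\varepsilon,K]^2$. Both it and
its left limits agree with $P$ a.e. Together with $(\Lambda,\Gamma)$, it
therefore solves \eqref{ric}.
\end{proof}

\end{document}
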